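# Asymptotically perfect clustering of functional data: a short proof by coupling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delaigle, Hall and Pham (2019) showed that k-means, applied to a suitable one-dimensional projection, separates two populations of curves with an error that tends to zero, provided that the Mahalanobis distance between their means is infinite. We prove this theorem in a few lines by adding the same noise to both means. Unless both resulting observations are clustered correctly, their residuals differ by at least the distance between the projected means. The k-means criterion therefore bounds the error directly, and the cluster centres need not be located. The proof uses only second moments and gives an explicit bound, whose constant is best possible when the populations arise in equal proportions. We also obtain heteroscedastic and finite-sample versions.

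**Keywords:** asymptotically perfect clustering, coupling, functional principal components, k-means, projection.

## 1 Introduction

We consider curves drawn from a mixture of two populations, and the problem of recovering the populations without labelled data. When labels are available, Delaigle and Hall (2012) showed that a single projection can classify functional data with vanishing error. Delaigle, Hall and Pham (2019), referred to below as DHP, established the counterpart for clustering. Their main result, Theorem 2, states that k-means recovers the two populations asymptotically along an explicit sequence of projections. Perfect clustering has since been studied for other procedures and models; see Zhang (2022), Cuesta-Albertos and Dutta (2023) and Chakrabarty et al. (2025).

We give a shorter proof of DHP's theorem, under weaker assumptions. The earlier arguments known to us first show that the fitted centres are close to the population means, and then deduce that few observations are misplaced. Ours uses only the fact that one centre lies to the right of the other. We describe the setting in section 2, state the theorem in section 3, and extend it in section 4. The complete proof is in Appendix A.1 and relies on no result from the clustering literature.

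## 2 Methodology for clustering

### 2.1 Model and projection

For square integrable functions $f$ and $\psi$ on an interval $\mathcal I$, write $f(\psi)=\int_{\mathcal I}f\psi$. In DHP's model, a generic curve is

$$X=\nu_1I_1+\nu_2I_2+Z. \tag{2.1}$$

Here $\nu_\ell$ is the mean of population $\Pi_\ell$, and $I_\ell$ indicates membership of $\Pi_\ell$, with $I_1+I_2=1$ and $P(I_\ell=1)=\rho_\ell>0$. The random function $Z$ is centred and independent of $(I_1,I_2)$. Its covariance has orthonormal eigenfunctions $\phi_j$ and eigenvalues $\theta_j>0$, so that the scores $Z(\phi_j)$ are centred and uncorrelated, with variances $\theta_j$.

Put $\nu_{\ell j}=\nu_\ell(\phi_j)$ and define

$$\psi^{(r)}=\sum_{j=1}^r\frac{\nu_{1j}-\nu_{2j}}{\theta_j}\,\phi_j,\qquad c_r=\sum_{j=1}^r\frac{(\nu_{1j}-\nu_{2j})^2}{\theta_j}.$$

Expanding these finite sums gives

$$\nu_1(\psi^{(r)})-\nu_2(\psi^{(r)})=c_r,\qquad E\{Z(\psi^{(r)})^2\}=\sum_{j=1}^r\frac{(\nu_{1j}-\nu_{2j})^2}{\theta_j^2}\,\theta_j=c_r. \tag{2.2}$$

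### 2.2 The k-means criterion

By a partition we mean a pair $\vec{\mathcal R}=(\mathcal R_1,\mathcal R_2)$ of complementary Borel subsets of $\mathbb R$, each containing $X(\psi)$ with positive probability. The centre of $\mathcal R_k$ is $m_k=E\{X(\psi)\mid X(\psi)\in\mathcal R_k\}$. Let $q(y)=m_k$ for $y\in\mathcal R_k$. For a single projection, the criterion in equation (3.2) of DHP is

$$t_2(\psi\mid\vec{\mathcal R})=\frac{S(\vec{\mathcal R})}{\operatorname{var}\{X(\psi)\}},\qquad S(\vec{\mathcal R})=E\big[X(\psi)-q\{X(\psi)\}\big]^2. \tag{2.3}$$

The denominator does not involve the partition, so $t_2$ and $S$ have the same minimisers.

The criterion is unchanged if the two regions are swapped. We number them so that the centres are in the same order as the projected population means. For $\psi=\psi^{(r)}$ this means that

$$m_1\ge m_2. \tag{2.4}$$

This convention supplies the permutation in DHP's statement. The two error rates are

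$$e_\ell=P\{X(\psi)\notin\mathcal R_\ell\mid I_\ell=1\},\qquad \ell=1,2.$$

## 3 Theoretical properties of the clustering method

### 3.1 Existing arguments

DHP begin by bounding the minimum of $S$ by the within-population variance, and we keep this standard step. They then estimate a fourth moment and a truncated second moment of the projected noise. An argument by contradiction places one centre near each mean, after which a comparison of three families of balls and Chebyshev's inequality bound the error. Their calculation uses densities, and it factorises mixed moments of the scores as one would for independent scores.

The shortest alternative known to us is to adapt the deterministic k-means bounds used in spectral clustering; see Rohe et al. (2011), Awasthi and Sheffet (2012) and especially Lemma 5.3 of Lei and Rinaldo (2015). For a recent bound on the error in terms of the criterion, see also Li and Cao (2026). After the common first step, the spectral clustering route has three more:

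1. The triangle inequality shows that the fitted centres are close to the true means.
2. Markov's inequality bounds the proportion of exceptional observations.
3. A matching argument, valid once the separation is large enough, pairs the clusters one-to-one with the populations.

We replace all three by one pointwise inequality, which holds for any partition and any positive separation.

### 3.2 Asymptotically perfect clustering when the populations differ by a shift

Consider the two curves $\nu_1+Z$ and $\nu_2+Z$, built from the same $Z$. Their projections on $\psi^{(r)}$ differ by exactly $c_r$. If either is put in the wrong region, then the larger projection is assigned a centre no larger than that assigned to the smaller one. Subtracting the centres therefore cannot reduce the gap between them, and such a pair costs at least $\rho_1\rho_2c_r^2$. Since an optimal partition costs at most $c_r$ on average, these pairs must be rare. This leads to the following theorem.

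**Theorem 1.** *Assume model (2.1). If $c_r>0$ and $\vec{\mathcal R}$ minimises $t_2(\psi^{(r)}\mid\cdot)$, with its regions numbered as in (2.4), then*

$$\max(e_1,e_2)\le\frac1{\rho_1\rho_2\,c_r}. \tag{3.1}$$

*In particular, if*

$$\sum_{j=1}^\infty\theta_j^{-1}(\nu_{1j}-\nu_{2j})^2=\infty, \tag{3.2}$$

*then, for any sequence of minimising partitions and for $\ell=1,2$,*

$$\lim_{r\to\infty}P\{X(\psi^{(r)})\in\mathcal R_\ell\mid I_\ell=1\}=1.$$

The last assertion is Theorem 2 of DHP, without its fourth moment condition. The scores may be dependent and need not have densities. When $\rho_1=\rho_2=1/2$ the bound is $4/c_r$, and Appendix A.4 shows that the constant 4 cannot be reduced.

The ingredients of the proof are classical: a coupling through common noise (see Lindvall, 1992, for the general method) and the formula for the variance of a two-point distribution. A related pairing device appears in Dasgupta et al. (2020), who analyse threshold cuts by charging a clustering cost to pairs of points that lie in the wrong order. We have not seen the ingredients combined as they are here.

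## 4 Extensions

### 4.1 Heteroscedastic case

If the populations have different noise distributions, the two curves cannot share the same noise. The pairing still works, at the cost of one triangle inequality and a factor of 4.

**Theorem 2.** *Suppose that, given $I_\ell=1$, the projection $X(\psi)$ has an arbitrary distribution with mean $\mu_\ell$ and finite variance $\sigma_\ell^2$, where $\mu_1\ne\mu_2$. Then every minimiser of $t_2(\psi\mid\cdot)$, numbered as in section 2.2, satisfies*

$$\max(e_1,e_2)\le\frac{4(\rho_1\sigma_1^2+\rho_2\sigma_2^2)}{\rho_1\rho_2(\mu_1-\mu_2)^2}. \tag{4.1}$$

Both errors therefore vanish along any sequence of projections for which $|\mu_1-\mu_2|/\max(\sigma_1,\sigma_2)\to\infty$. This gives Theorem 3 of DHP, and shows that neither its fourth moment condition nor its condition (5.3), which bounds the ratio of the two variances, is needed.

### 4.2 Finite samples

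Theorem 1, like DHP's theorem, concerns the population criterion. Now let $X_1,\ldots,X_n$, where $n\ge2$, be independent curves from (2.1), and take $\psi=\psi^{(r)}$. Split the sample into nonempty groups $\mathcal X_1$ and $\mathcal X_2$ so as to minimise

$$\widehat S=\frac1n\sum_{k=1}^2\sum_{X_i\in\mathcal X_k}\{X_i(\psi)-\bar X_k(\psi)\}^2,$$

where $\bar X_k$ is the mean of $\mathcal X_k$. DHP's empirical criterion is $\widehat S$ divided by the sample variance of the projections. Break ties by a fixed rule, and number the groups so that $\bar X_1(\psi)\ge\bar X_2(\psi)$.

Let $N_\ell$ be the number of curves from $\Pi_\ell$, and let $\hat e_\ell$ be the proportion of them that lie outside $\mathcal X_\ell$. Put $\hat e_\ell=1$ if $N_\ell=0$.

**Theorem 3.** *If $c_r>0$ then, on the event $N_1N_2>0$,*

$$E\{\max(\hat e_1,\hat e_2)\mid N_1\}\le\frac{4n^2}{N_1N_2\,c_r}. \tag{4.2}$$

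*If (3.2) holds, then $\max(\hat e_1,\hat e_2)\to0$ in probability as $n\to\infty$, for every deterministic sequence $r=r_n\to\infty$.*

## 5 Discussion

The key inequality, (A.3) below, uses neither the optimality of the partition nor the form of $\psi$. Under (2.1), let $\Delta=\nu_1(\psi)-\nu_2(\psi)>0$. Since $\operatorname{var}\{X(\psi)\}=\rho_1\rho_2\Delta^2+\operatorname{var}\{Z(\psi)\}$, the inequality shows that every partition satisfies

$$\max(e_1,e_2)\le t_2(\psi\mid\vec{\mathcal R})\left[1+\frac{\operatorname{var}\{Z(\psi)\}}{\rho_1\rho_2\Delta^2}\right].$$

Likewise, a partition whose criterion is within a factor $\lambda$ of the infimum satisfies (3.1) with the right-hand side multiplied by $\lambda$. Exact minimisation is therefore unnecessary.

The proof takes advantage of there being two centres on a line, whereas the spectral clustering bounds of section 3.1 allow many centres in any dimension. DHP's results on uniform convergence of the empirical criterion and on hierarchical clustering are separate from their main theorem, and are neither used nor reproved here.

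## A Technical arguments

### A.1 Proof of Theorem 1

Write $\psi=\psi^{(r)}$, $W=Z(\psi)$, $\mu_\ell=\nu_\ell(\psi)$ and $\Delta=\mu_1-\mu_2$. By (2.2), $\Delta=E(W^2)=c_r>0$.

First, cut the line at $(\mu_1+\mu_2)/2$. Both halves have positive probability, because $E(W)=0$ implies $P(W\ge0)>0$ and $P(W\le0)>0$. Replacing their centres by $\mu_1$ and $\mu_2$ cannot lower the mean squared error. Hence the minimising partition satisfies

$$S(\vec{\mathcal R})\le E\min_{k=1,2}\{X(\psi)-\mu_k\}^2\le E(W^2). \tag{A.1}$$

Next, put $Y_\ell=\mu_\ell+W$, with the same $W$ for $\ell=1,2$. Then $Y_\ell$ has the distribution of $X(\psi)$ given $I_\ell=1$. Let $U_\ell=Y_\ell-q(Y_\ell)$ be its residual, and let

$$B=\{Y_1\notin\mathcal R_1\}\cup\{Y_2\notin\mathcal R_2\}.$$

On $B$ we have $q(Y_1)=m_2$ or $q(Y_2)=m_1$. In either case $q(Y_1)\le q(Y_2)$ by (2.4), and so $U_1-U_2\ge Y_1-Y_2=\Delta$. For real $a$ and $b$,

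$$\rho_1a^2+\rho_2b^2=\rho_1\rho_2(a-b)^2+(\rho_1a+\rho_2b)^2\ge\rho_1\rho_2(a-b)^2. \tag{A.2}$$

Therefore

$$S(\vec{\mathcal R})=E(\rho_1U_1^2+\rho_2U_2^2)\ge\rho_1\rho_2\Delta^2P(B)\ge\rho_1\rho_2\Delta^2\max(e_1,e_2). \tag{A.3}$$

Together, (A.1) and (A.3) give $\rho_1\rho_2c_r^2\max(e_1,e_2)\le c_r$, which is (3.1). Under (3.2), $c_r\to\infty$, so both errors tend to zero. ∎

### A.2 Proof of Theorem 2

Changing the sign of $\psi$ and reflecting the regions if necessary, assume that $\Delta=\mu_1-\mu_2>0$. Take $Y_1$ and $Y_2$ independent, with $Y_\ell$ distributed as $X(\psi)$ given $I_\ell=1$. Put $Q_\ell=q(Y_\ell)$ and define $B$ as before, so that $Q_1\le Q_2$ on $B$.

On $B$ we then have $(\mu_1-Q_1)-(\mu_2-Q_2)\ge\Delta$. By (A.2) and the inequality $(a+b)^2\le2a^2+2b^2$,

$$
\begin{aligned}
\rho_1\rho_2\Delta^2P(B)&\le\sum_{\ell=1}^2\rho_\ell E(\mu_\ell-Q_\ell)^2\\
&\le2\sum_{\ell=1}^2\rho_\ell E(Y_\ell-\mu_\ell)^2+2\sum_{\ell=1}^2\rho_\ell E(Y_\ell-Q_\ell)^2.
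\end{aligned}
\tag{A.4}
$$

The two sums in the last line are $s^2=\rho_1\sigma_1^2+\rho_2\sigma_2^2$ and $S(\vec{\mathcal R})$. Since $P(Y_1\ge\mu_1)>0$ and $P(Y_2\le\mu_2)>0$, the midpoint cut is again a partition, and the comparison used in (A.1) gives $S(\vec{\mathcal R})\le s^2$. The last line of (A.4) is thus at most $4s^2$. As $\max(e_1,e_2)\le P(B)$, this proves (4.1). ∎

### A.3 Proof of Theorem 3

Fix a sample with $N_1N_2>0$, and let $\mu_\ell=\nu_\ell(\psi)$. Write $Z_i$ for the noise in $X_i$, and put $\hat s^2=n^{-1}\sum_iZ_i(\psi)^2$. The minimising split satisfies

$$\widehat S\le\frac1n\sum_{i=1}^n\min_{k=1,2}\{X_i(\psi)-\mu_k\}^2\le\hat s^2.$$

If the midpoint cut produces two nonempty groups, this follows as in (A.1). Otherwise a single $\mu_k$ is nearest to every observation, and it follows by taking any split and replacing both group means by that $\mu_k$.

For each $\ell$, choose uniformly at random one of the $N_\ell$ curves from $\Pi_\ell$. Let $Y_\ell$ be its projection and $Q_\ell$ the projected mean of its group. Let $B$ be the event that at least one of the two chosen curves is in the wrong group. Then $Q_1\le Q_2$ on $B$, so (A.4) applies to this random choice, with weights $N_\ell/n$ and $\Delta=c_r$. It gives

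$$\frac{N_1N_2}{n^2}\,c_r^2\max(\hat e_1,\hat e_2)\le2\hat s^2+2\widehat S\le4\hat s^2.$$

The noise is independent of the labels, so $E(\hat s^2\mid N_1)=c_r$, and (4.2) follows. Finally, for $\epsilon>0$, Markov's inequality conditional on $N_1$ yields

$$P\{\max(\hat e_1,\hat e_2)>\epsilon\}\le P\left(\frac{N_1N_2}{n^2}<\frac{\rho_1\rho_2}{2}\right)+\frac{8}{\epsilon\rho_1\rho_2c_{r_n}}.$$

The first term tends to zero by the law of large numbers, and the second by (3.2). ∎

### A.4 Sharpness of the constant in Theorem 1

Take $\rho_1=\rho_2=1/2$, $r=1$ and $\nu_{11}-\nu_{21}=1$. Let $Z(\phi_1)=a(\xi-\delta)$, where $1/2<a<1$ and $\xi$ is a Bernoulli variable with mean $\delta\in(0,1)$. Then $c_1=\{a^2\delta(1-\delta)\}^{-1}$. An increasing affine map, which does not affect the clustering, takes $X(\psi^{(1)})$ to $I_1+a\xi$. This variable has mass $(1-\delta)/2$ at each of $0$ and $1$, and mass $\delta/2$ at each of $a$ and $1+a$.

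Fix $a$ and let $\delta\to0$. A partition that puts $0$ and $1$ together has $S\ge(1-\delta)/4$. One that separates them has centres $O(\delta)$ and $1+O(\delta)$, so that

$$S=\tfrac12\delta(d_1^2+d_2^2)+O(\delta^2).$$

Here $d_1$ and $d_2$ are the distances from $a$ and $1+a$, respectively, to whichever of $0$ and $1$ shares their region. Both points are strictly nearer to $1$, so for small $\delta$ the optimal groups are $\{a,1,1+a\}$ and $\{0\}$.

Hence $e_2=\delta$ and $c_1e_2=\{a^2(1-\delta)\}^{-1}$. Letting $\delta\to0$ and then $a\downarrow1/2$ brings this arbitrarily close to 4. ∎
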